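# The Size of Linear Programs for Lifted MAP Inference and for Semidefinite Cones of Fixed Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lifting turns MAP inference in a symmetric model into linear optimization over a polytope of small dimension. We ask how many inequalities a linear program needs to approximate this polytope, if it may use auxiliary variables but its constraints do not depend on the weights. Consider the pairwise Markov logic network on a fixed number $d\ge2$ of unary predicates, with domain size $n\ge\sqrt{d/\varepsilon}$. For normalized error $\varepsilon$ the answer is $\varepsilon^{-\alpha+o(1)}$, where $\alpha=\max\{(d-1)/4,(d-3)/2\}$. We prove this for arbitrary weights when $d\le3$, and for concave weights for every $d$.

The result rests on a theorem about the semidefinite cone. For each fixed $k\ge3$, the smallest linear program that approximates the $k\times k$ positive semidefinite matrices of trace one within $\varepsilon$ has size $\varepsilon^{-\max\{(k-2)/4,(k-4)/2\}+o(1)}$. Thus the logarithmic approximation of Ben-Tal and Nemirovski for $k=2$ has no analogue at $k=3$, where the exponent is $1/4$. Second-order cone programs have the same exponents.

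## 1 Introduction

Bui, Huynh and Riedel [11] showed that MAP inference with tied parameters can be carried out on a *lifted* polytope, with one coordinate per orbit of features. For a Markov logic network (MLN), the dimension of this polytope stays bounded as the domain grows. They approximated it by lifted local and cycle constraints. Later work gave tighter lifted linear programs (LPs) [3, 20], and exact descriptions of size polynomial in the domain for liftable networks [16].

This leaves open how much accuracy an LP of a given size can deliver, when one is free to choose any constraints and any auxiliary variables. For a single unary predicate, $O(\log n)$ inequalities describe the lifted polytope exactly [8]. One might hope for something similar whenever there are few orbits.

We show that this hope fails at two predicates, and we determine the exponent that replaces it. The obstruction is the semidefinite cone of order $k=d+1$. Ben-Tal and Nemirovski [7] approximate the cone of order two with $O(\log(1/\varepsilon))$ inequalities. For larger orders one can cut the problem into slices and use their construction on each. The table compares the resulting exponents of $1/\varepsilon$ with the optimal ones, which we prove here.

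| order $k$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| slicing | 0 | 1/2 | 1 | 3/2 | 2 | 5/2 | 3 |
| optimal | 0 | 1/4 | 1/2 | 3/4 | 1 | 3/2 | 2 |

Braun, Fiorini, Pokutta and Steurer [9] and Fawzi [13] proved lower bounds for polyhedral approximations of semidefinite sets when the error is fixed and the order grows. Fawzi [14] proved that the cone of order three has no exact second-order cone representation. Lifted inference calls for a different regime, with fixed order and vanishing error. In that regime we know of no earlier lower bound polynomial in $1/\varepsilon$ for the semidefinite cone, and no construction that improves the slicing exponent.

## 2 Background on Extended Formulations

The *size* of a polyhedron $P$ is the least number of inequalities in a linear system whose solution set has $P$ as an affine image. Equations are free. Such a system is called an extended formulation; we reserve the word "lifted" for symmetry.

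A *kernel* is a real function $K(p,h)$ on a product of two sets. Its *nonnegative rank* $\operatorname{rk}_+K$ is the least $r$ for which
$$K(p,h)=\sum_{j=1}^r u_j(p)v_j(h),\qquad u_j,v_j\ge0 .$$
Nonnegative rank is subadditive. It does not increase when we substitute a function for one argument, or multiply by a nonnegative function of one argument.

The first lemma is the standard form of Yannakakis's theorem for nested sets [23, 9]. The second is a simple covering argument. All proofs are in Section 7.

**Lemma 2.1.** *Let $(\ell_h)$ be a family of affine functions that are nonnegative on a nonempty set $V$. Suppose the kernel $\ell_h(v)$ has nonnegative rank $r$. Among the polyhedra that contain $V$ and satisfy all the inequalities $\ell_h\ge0$, the least size is $r-1$ or $r$.*

**Lemma 2.2.** *Let $K(p,h)=f(p)\cdot g(h)$, where $f$ and $g$ take values in $[-B,B]^N$. If $K\ge\delta>0$ everywhere, then $\operatorname{rk}_+K$ is bounded in terms of $N$, $B$ and $\delta$.*

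We quote five further results.

- **(F1)** The convex hull of polytopes of sizes $r_i$ has size at most $\sum_i(r_i+1)$ [4].
- **(F2)** The polygon $\operatorname{conv}\{(i,i^2):0\le i\le n\}$ has size $O(\log n)$ [8].
- **(F3)** The disc has a polyhedral $\delta$-approximation of size $O(\log(1/\delta))$ [7].
- **(F4)** A positive semidefinite matrix of order at most four with nonnegative entries is a sum of matrices $zz^\top$ with $z\ge0$ [19].
- **(F5)** Suppose a finite matrix with entries in $[0,\Delta]$ has the form $\langle U_p,V_h\rangle$, with positive semidefinite factors of order $k$. Then the factors can be chosen with operator norm at most $\sqrt{k\Delta}$ [10].

## 3 The Size of Lifted Linear Relaxations

### 3.1 Pairwise Networks on Unary Predicates

Consider the MLN with formulas $P_i(u)$ and $P_i(u)\wedge P_j(v)$, for $1\le i\le j\le d$. The logical variables $u,v$ range independently over a domain of size $n\ge2$. The ground atoms of each predicate can be permuted separately, so a configuration orbit is specified by the fractions $s_1,\dots,s_d$ of true atoms. By Theorem 4.4 of [11], the lifted polytope is affinely isomorphic to
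$$\mathcal M_{d,n}=\operatorname{conv}\bigl\{(s,ss^\top):\ s\in\{0,1/n,\dots,1\}^d\bigr\}.$$

A weight vector $\theta=(g,W)$, with $W$ symmetric, defines the objective
$$\theta(s,Y)=g\cdot s+\langle W,Y\rangle .$$
We normalize all entries of $g$ and $W$ to lie in $[-1,1]$. With ground pair weights of order one and unary weights of order at most $n$, this amounts to dividing the ground objective by $n^2$. We call $\theta$ *concave* if $W\preceq0$.

**Definition 3.1.** An *$\varepsilon$-relaxation* for a class of weights is a polyhedron $P\supseteq\mathcal M_{d,n}$ such that $\sup_P\theta\le\max_{\mathcal M_{d,n}}\theta+\varepsilon$ for every $\theta$ in the class.

The lifted local, cycle and Sherali–Adams programs all define polyhedra of this kind, with their remaining coordinates serving as auxiliary variables.

Throughout, we write
$$\alpha_m=\max\{m/4,\ m/2-1\}.$$

**Theorem 3.2.** *Fix $d\ge2$ and $\eta>0$, and let $\alpha=\alpha_{d-1}$. There are constants $c,C>0$ with the following properties.*

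1. *For all $n\ge2$ and $\varepsilon\ge0$, the size $r$ of any $\varepsilon$-relaxation for concave weights satisfies $r+1\ge c(\varepsilon+n^{-2})^{-\alpha}$.*
2. *For $0<\varepsilon\le1$, there is one polyhedron of size at most $C\varepsilon^{-\alpha-\eta}$ that is an $\varepsilon$-relaxation for concave weights for every $n\ge\sqrt{d/\varepsilon}$.*
3. *If $d\le3$, part 2 holds for the class of all weights.*

Part 1 applies in particular to relaxations for all weights. Taking $\varepsilon=0$ gives a bound on exact formulations.

**Corollary 3.3.** *For fixed $d\ge2$, the size of $\mathcal M_{d,n}$ is $\Omega(n^{\max\{(d-1)/2,\,d-3\}})$ and $O(n^{d-1}\log n)$.*

Adding a second predicate therefore raises the exact size from $O(\log n)$ to $\Omega(\sqrt n)$, although the polytope has only five dimensions.

*Remark.* The proof of parts 2 and 3 also gives a semidefinite program of constant size with error at most $d/(4n^2)$, for the same classes of weights. For $d\le3$ this representation is due to Anstreicher and Burer [2]. By part 1, an LP needs $\Omega(n^{2\alpha})$ inequalities to match it.

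### 3.2 The Semidefinite Cone

Let $\mathcal S_k$ be the set of real positive semidefinite $k\times k$ matrices of trace one. An *$\varepsilon$-approximation* of $\mathcal S_k$ is a convex set that contains it and lies within distance $\varepsilon$ of it in operator norm.

**Theorem 3.4.** *Fix $k\ge3$ and $\eta>0$. There are $c,C>0$ such that, for all sufficiently small $\varepsilon>0$, the least size of a polyhedral $\varepsilon$-approximation of $\mathcal S_k$ lies between*
$$c\,\varepsilon^{-\alpha_{k-2}}\qquad\text{and}\qquad C\,\varepsilon^{-\alpha_{k-2}-\eta}.$$

A second-order cone program can be written with $2\times2$ semidefinite blocks, in number linear in the total dimension of its cones. The next statement is thus a quantitative form of the theorem of [14]. Its exponent is optimal by Theorem 3.4.

**Corollary 3.5.** *Fix $k\ge3$. If an $\varepsilon$-approximation of $\mathcal S_k$ is an affine image of an affine slice of a product of $r$ semidefinite cones of order two, then $r=\Omega(\varepsilon^{-\alpha_{k-2}}/\log(1/\varepsilon))$ as $\varepsilon\to0$.*

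All these results reduce to one kernel. For $p=(x,y)$ and $h=(a,b)$ in $\mathbb R^m\times\mathbb R$, put
$$t(p,h)=x\cdot a+y+b .$$
The equation $t=0$ says that the point $p$ lies on the hyperplane $h$. We will take $m=d-1$ or $m=k-2$, and study $t^2+\varepsilon$.

## 4 A Lower Bound from an Uncertainty Principle

**Theorem 4.1.** *Fix $m\ge1$, and let $0<\varepsilon\le1/(40m)$. Suppose $|K-t^2|\le\varepsilon$ for all $p\in[0,1]^{m+1}$ and $h\in[0,1]^m\times[-m-1,1]$. Then $\operatorname{rk}_+K\ge c\,\varepsilon^{-\alpha_m}$, where $c>0$ depends only on $m$.*

Take $\gamma$ to be a large constant multiple of $\sqrt\varepsilon$. A typical term in a factorization of $K$ must put far more mass on the surface $t=\gamma$ than on $t=0$. We show that such a term is concentrated.

Give each surface $t=\tau$ the measure $dx\,da\,dy$, which equals $dx\,da\,db$. Let $u,v\ge0$ be bounded measurable functions of compact support on $\mathbb R^{m+1}$. For a given $\gamma>0$, define
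$$I_\tau(u,v)=\int_{t=\tau}uv,$$
$$F(x,y)=\int v(a,\gamma-x\cdot a-y)\,da,\qquad G(a,b)=\int u(x,\gamma-x\cdot a-b)\,dx .$$
Under the measure $uv$ on $t=\gamma$, the conditional density of $a$ given $p$ is $v/F$. The conditional density of $x$ given $h$ is $u/G$. The next lemma bounds their product from below.

**Lemma 4.2.** *For every $\lambda>0$,*
$$\int_{t=\gamma}uv\,\mathbb 1[uv\le\lambda^mFG]\ \le\ m\Bigl(I_0(u,v)+28\sqrt{\gamma\lambda}\;I_\gamma(u,v)\Bigr).$$

The case $m=1$ uses the classical $L^2$ smoothing of the Radon transform. This estimate also underlies Roth's work on the Heilbronn problem [22] and the incidence bounds of Cohen, Pohoata and Zakharov [12]. Comparing the mass of a rectangle under two distributions follows Razborov [21]. To pass to general $m$, we borrow the conditioning used in direct-sum arguments for information complexity [5].

## 5 Beyond Slicing: A Matching Construction

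**Theorem 5.1.** *Fix $m\ge1$ and $R,\eta>0$. For $p,h\in[-R,R]^{m+1}$ and $0<\varepsilon\le1$,*
$$\operatorname{rk}_+(t^2+\varepsilon)=O(\varepsilon^{-\alpha_m-\eta}).$$

Think of two parties, one holding $p$ and the other $h$. If they exchange the leading base-$q$ digits of $x$ and $a$, they can absorb the cross terms into $y$ and $b$. The same problem then reappears with $t$ magnified by $q^2$. There are $q^{2m}$ possible exchanges, which gives the slicing exponent $m/2$.

Announcing the *sum* of the digit vectors would let each party recover the other's digits, with only about $q^m$ possibilities. Neither party can check such an announcement alone. However, for a suitable number system, the relation $t\approx0$ performs the check. False announcements then survive only where $t^2$ is large enough to absorb their contribution.

A *chart* on a set $\mathcal P$ is a pair of partial maps $\varphi,\psi$ from $\mathcal P$ to itself. It *covers* $(p,h)$ if $\varphi(p)$ and $\psi(h)$ are both defined.

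**Lemma 5.2.** *Fix $m\ge1$ and $\eta>0$. There are an integer $q\ge2$, a number $0<\tau\le0.05$, and a set $\mathcal X\subset[0,1/(10\sqrt m)]$ containing a nontrivial interval that starts at $0$, with the following properties. The set $\mathcal P=\mathcal X^m\times\mathbb R$ carries a finite-valued digit map and two families of charts, whose maps send bounded sets to bounded sets.*

1. *There are $q^{2m}$ **plain** charts. Exactly one covers any given pair, and it satisfies*
$$t(\varphi(p),\psi(h))=q^2\,t(p,h).\tag{5.1}$$
2. *There are at most $q^{m+\eta}$ **sum** charts. Each is either true or false for a pair that it covers, depending only on the digits of $p$ and $h$. A true chart satisfies (5.1), and a pair has at most one true chart. If $|t(p,h)|\le\tau$, the pair has a true chart and is covered by no false chart.*

The check uses strict convexity in many dimensions, an idea from Behrend [6] that also underlies the induced matchings of [1]. I also recall a related use of positivity in recent constructions of point–line matchings by Pohoata and coauthors. The set $\mathcal X$ is a self-affine tile with a product-form digit set [18]. Sharing nonnegative terms between distant parts of a slack matrix is an idea used by Kwan, Sauermann and Zhao [17].

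*Remark.* Each sum chart can multiply the number of false announcements by about $q^m$, while their individual weights fall by $q^4$. For $m>4$ we can therefore use sum charts in only about a fraction $4/m$ of the steps. This explains the change of slope in $\alpha_m$.

## 6 Conclusion

A lifted polytope of bounded dimension can require a linear program of size polynomial in the inverse error, or in the domain size if it is to be exact. We determined the exponent of the error for every real semidefinite cone of fixed order. The same exponent governs pairwise unary MLNs on large domains, with concave weights or with at most three predicates.

Two questions remain open. One is the exponent for arbitrary weights when $d\ge4$, and the other is the gap in Corollary 3.3. Our lower bounds count the constraints of a complete formulation, so they do not limit the running time of cutting-plane methods. The matching formulations have real coefficients and very large constants.

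## 7 Proofs

**Proof of Lemma 2.1.** Suppose a suitable polyhedron has a formulation with $r'$ inequalities. By Farkas's lemma, on the solutions of the system each $\ell_h$ is a nonnegative combination of the $r'$ slacks and the constant $1$. Evaluating at a preimage of each $v\in V$ gives $r\le r'+1$.

Conversely, suppose $\ell_h(v)=\sum_{j\le r}u_j(v)w_j(h)$. Take the set of points $\mu$ for which some $\lambda\in\mathbb R_+^r$ satisfies $\ell_h(\mu)=\sum_j\lambda_jw_j(h)$ for all $h$. These equations define an affine subspace, so this is a suitable polyhedron of size at most $r$. ∎

**Proof of Lemma 2.2.** Cut $[-B,B]^N$ into cubes of side at most $\delta/(NB)$. If a cube contains some $f(p)$, each of its vertices $w$ satisfies $w\cdot g(h)\ge0$ for all $h$. Writing each $f(p)$ as a convex combination of the vertices of its cube gives a factorization with one term per vertex used. ∎

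**Proof of Lemma 4.2.**

*Step 1: a Fourier estimate for $m=1$.* Taking Fourier transforms in the last variable gives
$$I_\gamma-I_0=\int(e^{2\pi i\omega\gamma}-1)\iint\hat u(x,\omega)\,\hat v(a,\omega)\,e^{-2\pi i\omega xa}\,dx\,da\,d\omega .$$
The integral converges absolutely, because the supports in $x$ and $a$ are bounded. By Plancherel's theorem, the inner integral is at most $|\omega|^{-1/2}\|\hat u(\cdot,\omega)\|_2\|\hat v(\cdot,\omega)\|_2$ in absolute value. Also $|e^{2\pi i\omega\gamma}-1|\le2\sqrt{\pi|\omega|\gamma}$. Cauchy–Schwarz in $\omega$ yields
$$|I_\gamma(u,v)-I_0(u,v)|\le4\sqrt\gamma\,\|u\|_2\|v\|_2 .\tag{7.1}$$

*Step 2: the lemma for $m=1$.* Almost everywhere for the measure $uv$ on $t=\gamma$, the functions $u,v,F,G$ are positive. For integers $j$ and $l$, let $u_j$ be the restriction of $u$ to $\{2^j\le u/F<2^{j+1}\}$. Let $v_l$ be the restriction of $v$ to $\{2^l\le v/G<2^{l+1}\}$.

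Put $A_j=\int u_jF$ and $B_l=\int v_lG$. Then
$$\sum_jA_j=\sum_lB_l=I_\gamma(u,v),\qquad \|u_j\|_2^2\le2^{j+1}A_j,\qquad\|v_l\|_2^2\le2^{l+1}B_l .$$
The event $uv\le\lambda FG$ forces $2^{j+l}\le\lambda$. Apply (7.1) to each such pair $(u_j,v_l)$. The mass of the event is then at most
$$I_0(u,v)+8\sqrt\gamma\sum_{s:\,2^s\le\lambda}2^{s/2}\sum_{j+l=s}\sqrt{A_jB_l}\ \le\ I_0(u,v)+28\sqrt{\gamma\lambda}\,I_\gamma(u,v).$$

*Step 3: general $m$.* On the surface $t=\gamma$, define
$$U_i=\int u(x,\gamma-x\cdot a-b)\,dx_{<i},\qquad V_i=\int v(a,\gamma-x\cdot a-y)\,da_{>i}.$$
Here $(a,b,x_{\ge i})$ is held fixed in the first integral, and $(x,y,a_{\le i})$ in the second. Thus $U_1=u$, $U_{m+1}=G$, $V_m=v$ and $V_0=F$.

Fix $i$ and the values of $a_{<i}$ and $x_{>i}$. Set
$$y'=y+x_{<i}\cdot a_{<i},\qquad b'=b+x_{>i}\cdot a_{>i},$$
so that $t=x_ia_i+y'+b'$. Define two functions on $\mathbb R^2$:
$$f(x_i,y')=\int u(x,\,y'-x_{<i}\cdot a_{<i})\,dx_{<i},\qquad g(a_i,b')=\int v(a,\,b'-x_{>i}\cdot a_{>i})\,da_{>i}.$$

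On any surface $t=\tau$, integrating out $x_{<i}$ and $a_{>i}$ turns the measure $uv$ into $fg\,dx_i\,da_i\,dy'$. On $t=\gamma$ we have $f=U_i$ and $g=V_i$. The functions $F$ and $G$ associated with the pair $(f,g)$ are $V_{i-1}$ and $U_{i+1}$.

Apply Step 2 to $(f,g)$ and integrate over $a_{<i}$ and $x_{>i}$. It follows that the event
$$U_iV_i\le\lambda\,U_{i+1}V_{i-1}$$
has mass at most $I_0(u,v)+28\sqrt{\gamma\lambda}\,I_\gamma(u,v)$. Outside these $m$ events, multiplying the reverse inequalities and cancelling gives $uv>\lambda^mFG$. ∎

**Proof of Theorem 4.1.** Implied constants depend only on $m$. Let $K=\sum_{j\le r}u_jv_j$. Round both arguments to a sufficiently fine grid. The factors become step functions, and the error becomes at most $2\varepsilon$. Extend the factors by zero.

Put $\gamma^2=40m\varepsilon$, so that $\gamma\le1$. Let $Z_j=I_\gamma(u_j,v_j)$ and $Z=\sum_jZ_j$. For $\tau\in[0,1]$ and $(x,a,y)$ in the unit cube, the number $b=\tau-x\cdot a-y$ lies in $[-m-1,1]$. Therefore
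$$|Z-\gamma^2|\le2\varepsilon,\qquad\sum_jI_0(u_j,v_j)\le2\varepsilon .$$

Draw $(j,p,h)$, with $t(p,h)=\gamma$, from the density $u_jv_j/Z$. Let $F_j,G_j$ be the functions associated with $(u_j,v_j)$. Take $\lambda=(280m)^{-2}\gamma^{-1}$ and sum Lemma 4.2 over $j$. Except with probability $1/19+1/10$,
$$u_jv_j\gtrsim\gamma^{-m}F_jG_j .\tag{7.2}$$

We next use an elementary fact. If a random variable has density $\rho$ with respect to a measure of total mass $T$, then $\rho\ge1/(10T)$ with probability at least $9/10$. We apply it six times.

- The pair $(j,p)$ has density $u_jF_j/Z$ with respect to counting measure times Lebesgue measure, which has mass $r$. Treating $(j,h)$ in the same way gives
$$u_jF_j\gtrsim Z/r,\qquad v_jG_j\gtrsim Z/r .\tag{7.3}$$
- Given $j$, the point $p$ has density $F_j/Z_j$ with respect to $u_j\,dp$. Treating $h$ in the same way gives
$$F_j\gtrsim Z_j/\|u_j\|_1,\qquad G_j\gtrsim Z_j/\|v_j\|_1 .\tag{7.4}$$
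- The index $j$ has probabilities $Z_j/Z$. Compare them with counting measure, and with the weights $\|u_j\|_1\|v_j\|_1$, whose sum is $\iint K=O(1)$. This gives
$$Z_j\gtrsim Z/r,\qquad Z_j\gtrsim Z\,\|u_j\|_1\|v_j\|_1 .\tag{7.5}$$

The total failure probability is less than one, so some $(j,p,h)$ satisfies (7.2)–(7.5). At that point $u_jv_j\le K\le2Z$. By (7.2) and (7.3),
$$4Z^2\ge(u_jv_j)^2\gtrsim\gamma^{-m}(u_jF_j)(v_jG_j)\gtrsim\gamma^{-m}Z^2/r^2,$$
so $r\gtrsim\gamma^{-m/2}$. By (7.2), (7.4) and (7.5),
$$2Z\ge u_jv_j\gtrsim\gamma^{-m}\frac{Z_j^2}{\|u_j\|_1\|v_j\|_1}\gtrsim\gamma^{-m}Z^2/r,$$
so $r\gtrsim\gamma^{2-m}$. Substituting $\gamma^2=40m\varepsilon$ gives the two terms in $\alpha_m$. ∎

**Proof of Lemma 5.2.** Choose an integer $L\ge\max\{4,(m+5)/\eta\}$, and then an integer $H$ sufficiently large in terms of $m$ and $L$. Put
$$q=H^L,\qquad D=m(L-1),\qquad\tau=H^{-2}q^{1-L}.$$

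*The number system.* Let $\mathcal X$ consist of the sums $\sum_{i=1}^Lx_iq^{-i}$ with $0\le x_i<H^i$, where $x_i$ is an integer for $i<L$ and $x_L$ is real. This representation is unique, and
$$[0,q^{1-L})\subset\mathcal X\subset[0,2H/q].$$
We use the same notation coordinatewise on $\mathcal X^m$.

The *digits* of $p=(x,y)$ are $X_i=\lfloor x_i/H^{i-1}\rfloor\in\{0,\dots,H-1\}^m$, for $1\le i\le L$. They take $q^m$ values in all. Set
$$\bar x=\sum_{i=1}^LX_iH^{i-1}q^{-i}.$$
In $x-\bar x$ the first block vanishes, and the $i$-th block lies in $[0,H^{i-1})^m$. Multiply by $q$ and split the last block into its integer and fractional parts. This shows that $q(x-\bar x)\in\mathcal X^m$. Define $A_i$ and $\bar a$ from $h=(a,b)$ in the same way.

*Plain charts.* A plain chart specifies all the digits of both arguments. On arguments with those digits it is defined by
$$\begin{aligned}\varphi(x,y)&=\bigl(q(x-\bar x),\ q^2(y+x\cdot\bar a)\bigr),\\ \psi(a,b)&=\bigl(q(a-\bar a),\ q^2(b+\bar x\cdot(a-\bar a))\bigr).\end{aligned}\tag{7.6}$$
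Expanding gives (5.1).

*An inner product inside $t$.* Define vectors in $[0,H)^D$ by
$$\xi=(x_i/H^{i-1})_{i=1}^{L-1},\qquad\zeta=(a_{L-i}/H^{L-i-1})_{i=1}^{L-1}.$$
Then $X=\lfloor\xi\rfloor$ lists the digits of $p$ other than $X_L$. Likewise $A=\lfloor\zeta\rfloor$ lists those of $h$ other than $A_L$, in reverse order. Expand
$$x\cdot a/\tau=\sum_{i,j}H^2q^{L-1-i-j}\,x_i\cdot a_j .$$
The terms with $i+j<L$ are integer multiples of $H^2$. The terms with $i+j=L$ add up to $\xi\cdot\zeta$. Each remaining term is nonnegative and at most $mH^2(H/q)^{i+j-L}\le m/H$, so their sum lies in $[0,1]$.

For $c\in\mathbb Z^D$, define two residues modulo $H^2$:
$$z_c(p)=\bigl\lfloor y/\tau-\tfrac12|\xi|^2+c\cdot\xi\bigr\rfloor,\qquad z'_c(h)=\bigl\lfloor b/\tau-\tfrac12|\zeta-c|^2\bigr\rfloor .$$
Completing the square gives
$$t/\tau\equiv\tfrac12|\xi+\zeta-c|^2+z_c(p)+z_c'(h)+e\pmod{H^2},\qquad0\le e\le3 .\tag{7.7}$$

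*Sum charts.* Partition $\{0,\dots,H-1\}^D$ into classes of Euclidean diameter at most $H/4$, each contained in one residue class modulo $8D$. The number of classes can be bounded independently of $H$. Write $\|\cdot\|$ for the distance to $H^2\mathbb Z$. A sum chart specifies:

- two classes $\Gamma,\Gamma'$ and a vector $c\in\Gamma+\Gamma'$;
- values for the last digits $X_L$ and $A_L$;
- residues $z,z'$ modulo $H^2$ with $\|z+z'\|\le2D+4$.

The number of sum charts is $O_{m,L}(H^{D+2m+4})=O_{m,L}(q^mH^{m+4})$. For large $H$ this is at most $q^{m+\eta}$.

The map $\varphi$ is defined at $p$ when $X\in\Gamma$, the digit $X_L$ is as specified, and $z_c(p)=z$. It is given by (7.6), with $\bar a$ computed from the guess $c-X$ for $A$ and the specified $A_L$.

The map $\psi$ is defined at $h$ when $A\in\Gamma'$, the digit $A_L$ is as specified, and $z'_c(h)=z'$. It is given by (7.6), with $\bar x$ computed from the guess $c-A$ for $X$ and the specified $X_L$.

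Call a covering chart *true* if $c=X+A$. Then both guesses are correct, so (5.1) holds. All the data of a true chart are determined by $(p,h)$, so there is at most one.

*The check.* Suppose $|t|\le\tau$. By (7.7), for every $c$,
$$\bigl\|\tfrac12|\xi+\zeta-c|^2+z_c(p)+z'_c(h)\bigr\|\le4 .\tag{7.8}$$
For $c=X+A$ we have $|\xi+\zeta-c|\le2\sqrt D$. The residues therefore satisfy the condition required of a chart, and the true chart exists.

Suppose a false chart also covers the pair. Then $w=X+A-c$ is a nonzero element of $(\Gamma-\Gamma)+(\Gamma'-\Gamma')$, so $8D\le|w|\le H/2$. Consequently $6D\le|\xi+\zeta-c|\le H$, and
$$\bigl\|\tfrac12|\xi+\zeta-c|^2\bigr\|\ge18D^2>2D+8 .$$
This contradicts (7.8) together with $\|z+z'\|\le2D+4$. ∎

**Proof of Theorem 5.1.** Apply Lemma 5.2 with a small parameter $\eta'>0$. Let $\mathcal P_0=\mathcal X^m\times[-1,1]$, and let $\rho(\varepsilon)$ be the nonnegative rank of $t^2+\varepsilon$ on $\mathcal P_0\times\mathcal P_0$.

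It suffices to bound $\rho$. Indeed, for a small constant $\lambda>0$, the maps
$$(x,y)\mapsto\Bigl(\lambda(x+R\mathbf 1),\ \lambda^2\bigl(y-R\textstyle\sum_ix_i\bigr)\Bigr),$$
$$(a,b)\mapsto\Bigl(\lambda(a+R\mathbf 1),\ \lambda^2\bigl(b-R\textstyle\sum_ia_i-mR^2\bigr)\Bigr)$$
send $[-R,R]^{m+1}$ into $\mathcal P_0$ and multiply $t$ by $\lambda^2$. In these formulas $x_i$ and $a_i$ denote coordinates.

*Step 1: folding.* We introduce ten more charts, indexed by $j\in\{0,\dots,9\}$, which leave $x$ and $a$ unchanged.

- The map $\varphi$ is defined when $y=n_1+j/10+\tilde y$, with $n_1\in\mathbb Z$ and $0\le\tilde y<0.1$. It replaces $y$ by $\tilde y$.
- The map $\psi$ is defined when $b=n_2-j/10+\tilde b$, with $n_2\in\mathbb Z$ and $|\tilde b|\le0.2$. It replaces $b$ by $\tilde b$.

Both maps take values in $\mathcal P_0$, and at most one folding chart covers any pair. Folding subtracts the integer $n_1+n_2$ from $t$. Since $0\le x\cdot a\le0.01$, the result has absolute value at most $0.31$. If $|t|\le0.05$, the pair is covered, because $t-x\cdot a-\tilde y\in[-0.16,0.05]$.

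*Step 2: composite charts.* Fix $0<\beta<\min\{1,4/(m+\eta')\}$. For a large integer $J$, put $J_1=\lfloor\beta J\rfloor$ and $\sigma=q^{-2J}$. We can take $J$ so large that
$$\sigma^2q^{(m+\eta')(J_1-s)}\le\tfrac12\tau^2q^{-4s}\qquad\text{for }0\le s\le J_1 .\tag{7.9}$$
This is possible because the exponent $(m+\eta')(J_1-s)+4s-4J$ is affine in $s$, and tends to $-\infty$ with $J$ at both endpoints.

A *composite chart* $\kappa$ applies $J_1$ sum charts, then $J-J_1$ plain charts, and finally one folding chart. There are at most
$$N=10\,q^{(m+\eta')J_1+2m(J-J_1)}$$
composite charts. If $\kappa$ covers $(p,h)$, write $t_\kappa$ for the final value of $t$. For $0<\varepsilon\le\sigma^2/2$, define a kernel on $\mathcal P_0\times\mathcal P_0$ by
$$Q_\varepsilon=t^2+\varepsilon-\sum_{\kappa\text{ covers }(p,h)}(\sigma^2t_\kappa^2+\varepsilon).\tag{7.10}$$

*Step 3: the remainder is zero or uniformly positive.* Call a covering composite true if each of its sum charts is true when it is applied. A pair has at most one true composite, and that composite turns $t$ into $t/\sigma$ before folding. There are four cases.

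(a) The only covering composite is true, and its folding integer $n_1+n_2$ is zero. Then $Q_\varepsilon=0$.

(b) The only covering composite is true, and its folding integer is nonzero. Then $|t|\ge0.69\sigma$ and $|t_\kappa|\le0.31$, so $Q_\varepsilon\ge\sigma^2/3$.

(c) No composite covers the pair. If $|t|\le\tau\sigma$, then Lemma 5.2 and Step 1 would produce a true composite, one step at a time. Hence $Q_\varepsilon\ge t^2>\tau^2\sigma^2$.

(d) Some covering composite is not true. Let step $s+1\le J_1$ be the earliest at which any covering composite uses a false chart. All covering composites agree on their first $s$ steps, which multiply $t$ by $q^{2s}$. Lemma 5.2 therefore gives $|t|>\tau q^{-2s}$.

In this last case, the plain and folding steps of a covering composite are determined by its earlier steps. So at most $q^{(m+\eta')(J_1-s)}$ composites cover the pair. Each contributes at most $\sigma^2$ to the sum in (7.10). By (7.9),
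$$Q_\varepsilon\ge\tfrac12\tau^2q^{-4s}\ge\tfrac12\tau^2\sigma^2 .$$

*Step 4: the remainder has bounded nonnegative rank.* For each $p\in\mathcal P_0$ and each composite, record whether its map is defined at $p$. If it is, record also the successive digits and the integer removed by folding. All intermediate coordinates are bounded, so there are finitely many records. Do the same for $h$.

The two records determine which of the four cases holds. They therefore partition $\mathcal P_0\times\mathcal P_0$ into finitely many rectangles, independently of $\varepsilon$. On each rectangle, either $Q_\varepsilon\equiv0$ or $Q_\varepsilon\ge\tau^2\sigma^2/2$.

Expanding the squares in (7.10) expresses $Q_\varepsilon$ as an inner product, whose dimension and entries are bounded independently of $\varepsilon$. Applying Lemma 2.2 on each positive rectangle gives $\operatorname{rk}_+Q_\varepsilon\le C_1$, with $C_1$ independent of $\varepsilon$.

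*Step 5: recursion.* Each summand in (7.10) equals $\sigma^2(t_\kappa^2+\varepsilon/\sigma^2)$ on a rectangle, and zero elsewhere. Its nonnegative rank is at most $\rho(\varepsilon/\sigma^2)$. Thus
$$\rho(\varepsilon)\le N\rho(\varepsilon/\sigma^2)+C_1\qquad\text{for }\varepsilon\le\sigma^2/2 .$$
For larger $\varepsilon$ we have $\rho(\varepsilon)\le\rho(\sigma^2/2)+1$, which is finite by Lemma 2.2. Hence
$$\rho(\varepsilon)=O\bigl(\varepsilon^{-\log N/\log\sigma^{-2}}\bigr)\qquad\text{for }\varepsilon\le1 .$$

As $J\to\infty$, the exponent tends to $\bigl((m+\eta')\beta+2m(1-\beta)\bigr)/4$. Letting $\eta'\to0$ and $\beta\to\min\{1,4/m\}$ brings it arbitrarily close to
$$\frac{2m-\min\{m,4\}}4=\alpha_m .\qquad∎$$

**Proof of Theorem 3.4.** Put $m=k-2$.

*Lower bound.* An $\varepsilon$-approximation satisfies $w^\top Xw+\varepsilon\ge0$ for every unit vector $w$. If it has size $r$, Lemma 2.1 shows that the kernel $(z\cdot w)^2+\varepsilon$ on unit vectors has nonnegative rank at most $r+1$.

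Substitute the normalizations of $(x,y,1)$ and $(a,1,b)$, and multiply by their squared lengths. The result is within $O(\varepsilon)$ of $t^2$ on the domain of Theorem 4.1, which gives the bound.

*Upper bound.* Partition the unit sphere into finitely many sets of diameter at most $0.2$. For any two unit vectors $z_0,w_0$, there are orthonormal $e,e'$ with $|z_0\cdot e|,|w_0\cdot e'|\ge1/\sqrt2$. For each pair of parts, we can thus choose orthonormal coordinates in which $|z_{m+2}|\ge1/2$ on the first part and $|w_{m+1}|\ge1/2$ on the second. Set
$$p=(z_1,\dots,z_m,z_{m+1})/z_{m+2},\qquad h=(w_1,\dots,w_m,w_{m+2})/w_{m+1}.$$
Both lie in $[-2,2]^{m+1}$, and
$$(z\cdot w)^2+\varepsilon=z_{m+2}^2w_{m+1}^2(t^2+\varepsilon)+\varepsilon(1-z_{m+2}^2)+\varepsilon z_{m+2}^2(1-w_{m+1}^2).$$
By Theorem 5.1, the kernel $(z\cdot w)^2+\varepsilon$ has nonnegative rank $O(\varepsilon^{-\alpha_m-\eta})$.

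Lemma 2.1 gives a polyhedron of this size that contains $\mathcal S_k$ and satisfies $X\succeq-\varepsilon I$. Add the equation $\operatorname{tr}X=1$. Each of its points is then within $k\varepsilon$ of $(X+\varepsilon I)/(1+k\varepsilon)\in\mathcal S_k$. Rescaling $\varepsilon$ completes the proof. ∎

**Proof of Theorem 3.2.** For $s\in[0,1]^d$, let $\tilde s$ be obtained by rounding each coordinate independently and without bias to a neighbouring multiple of $1/n$. Then $\mathbb E\,\tilde s\tilde s^\top-ss^\top$ is diagonal, with entries in $[0,1/(4n^2)]$. In particular,
$$\max_{s\in[0,1]^d}\theta(s,ss^\top)\le\max_{\mathcal M_{d,n}}\theta+\frac d{4n^2}.\tag{7.11}$$

*Part 1.* Put $m=d-1$ and $s=(x,y)$. For $h=(a,b)$ in the domain of Theorem 4.1, the function $(b^2-t(s,h)^2)/(2d)$ defines a normalized concave weight $\theta_h$. Its maximum on $\mathcal M_{d,n}$ is at most $b^2/(2d)$. So the inequality $b^2-2d\,\theta_h+2d\varepsilon\ge0$ holds on any $\varepsilon$-relaxation.

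By Lemma 2.1, the kernel $t^2+2d\varepsilon$, with $s$ restricted to the grid, has nonnegative rank at most $r+1$. Replace each factor $u_j(s)$ by $\mathbb E\,u_j(\tilde s)$. This gives a kernel on the full domain that is within $2d\varepsilon+d/(4n^2)$ of $t^2$.

Theorem 4.1 proves the claim when this error is at most $1/(40m)$. Otherwise the claim holds for a small enough $c$.

*Part 2.* Let $k=d+1$. Let $\mathcal K$ be the cone over the trace-one polyhedral $\delta$-approximation of $\mathcal S_k$ constructed above. Homogenizing adds at most one inequality. The cone contains all positive semidefinite matrices, and each $Z\in\mathcal K$ satisfies $Z\succeq-\delta\operatorname{tr}(Z)I$. Define $P$ by
$$0\le s_i\le1,\qquad Y_{ii}\le1,\qquad\begin{pmatrix}1&s^\top\\ s&Y\end{pmatrix}\in\mathcal K .$$
This polyhedron contains every $\mathcal M_{d,n}$.

Testing the last matrix against vectors $(-v\cdot s,v)$ gives $Y-ss^\top\succeq-k^2\delta I$. For concave $\theta$, it follows that
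$$\theta(s,Y)\le\theta(s,ss^\top)+dk^2\delta .$$
Take $\delta=\varepsilon/(2dk^2)$ and use (7.11).

*Part 3.* Following [2], triangulate $[0,1]^d$ into $d!$ simplices. On each simplex, $(s,ss^\top)$ is a linear function of $zz^\top$, where $z\in\mathbb R^k$ is the vector of barycentric coordinates. Consider the polytope
$$\{Z\in\mathcal K:\ Z_{ij}\ge0,\ \mathbf 1^\top Z\mathbf 1=1\}.$$
It contains all the matrices $zz^\top$.

For each of its points, $Z+\delta I$ is positive semidefinite with nonnegative entries. Since $k\le4$, (F4) shows that $(Z+\delta I)/(1+k\delta)$ is a convex combination of the matrices $zz^\top$.

Take the convex hull of the $d!$ linear images of this polytope. It contains $\operatorname{conv}\{(s,ss^\top):s\in[0,1]^d\}$ and lies within $O(\delta)$ of that set. Choose $\delta$ to be a small multiple of $\varepsilon$, and apply (F1) and (7.11). ∎

**Proof of Corollary 3.3.** The lower bound is part 1 of Theorem 3.2 with $\varepsilon=0$. For the upper bound, fix $s_2,\dots,s_d$ in each of the $(n+1)^{d-1}$ possible ways. The corresponding points span an affine image of the polygon in (F2). Apply (F1). ∎

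**Proof of Corollary 3.5.** We use the standard conic factorization argument [15]. Replace the product cone by its smallest face containing the feasible set. This face is a product of semidefinite cones of order at most two, and the feasible set meets its relative interior. Conic duality then gives, for unit vectors $z$ and $w$,
$$(z\cdot w)^2+\varepsilon=c(w)+\sum_{i=1}^r\langle U_i(z),V_i(w)\rangle,$$
where $c(w)\ge0$ and the factors are positive semidefinite of order two.

Restrict $z$ and $w$ to a finite $\varepsilon$-net. Each summand is at most $2$, so by (F5) we may assume that its factors have norm at most $2$. The set $\mathcal S_2$ is a disc. By (F3) and Lemma 2.1, adding $\varepsilon/r$ to a summand therefore gives a kernel of nonnegative rank $O(\log(r/\varepsilon))$.

Add these kernels and $c(w)$, and extend from the net by rounding the arguments. We obtain a kernel within $O(\varepsilon)$ of $(z\cdot w)^2$, with nonnegative rank $O(r\log(r/\varepsilon))$. The substitution in the proof of Theorem 3.4, together with Theorem 4.1, gives
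$$r\log(r/\varepsilon)=\Omega(\varepsilon^{-\alpha_{k-2}}).$$
Either $r\ge\varepsilon^{-\alpha_{k-2}}$ or $\log(r/\varepsilon)=O(\log(1/\varepsilon))$, and the claim follows in both cases. ∎
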